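# Worst-Case Iteration Counts of the Polyhedral DC Algorithm for the Largest-K Norm Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gotoh, Takeda and Tono replace the cardinality constraint $\|w\|_0\le K$ on $\mathbb R^n$ by a penalty, the $\ell_1$-norm minus the largest-$K$ norm. Their polyhedral DC algorithm (DCA) terminates finitely because the latter norm has finitely many linear pieces. We determine how far this guarantee can be improved.

For $2\le K=o((n/\log n)^{1/4})$, we construct noiseless regression problems on which the DCA, started at zero with a small but exact penalty parameter, tries a $1-o(1)$ fraction of all $\binom nK$ supports before reaching a global minimizer. For $K\ge2$ and $n\ge256K$, its worst-case number of iterations is $(\Theta(n/K))^K$.

For an unconstrained smooth, strongly convex loss with condition number $\kappa$, we prove exact termination within $8K\kappa+2$ iterations, provided that the sign-vector subgradient is used with $\operatorname{sign}(0)=0$. A second construction shows that the order $K\kappa$ is optimal for all $\kappa$ between a large absolute constant and $2^{K/6}$.

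## 1 Introduction

Subset selection and compressed sensing ask for a good vector with few nonzero entries. Let $\|w\|_{(K)}$ be the sum of the $K$ largest magnitudes of $w\in\mathbb R^n$. Gotoh, Takeda and Tono [6] use the equivalence of $\|w\|_0\le K$ and $\|w\|_1=\|w\|_{(K)}$ to pass to the DC (difference of convex functions) problem

$$
\underset{w\in S}{\text{minimize}}\quad F(w):=f(w)+\rho\,(\|w\|_1-\|w\|_{(K)}),\qquad \rho>0. \tag{1}
$$

The penalty is now known as the trimmed lasso [4, 2].

For convex $f$, the polyhedral DCA of [6] repeatedly linearizes $\|w\|_{(K)}$ and solves the resulting convex problem. This norm is a maximum of $2^K\binom nK$ linear functions, so the algorithm is finite by the theory of Pham Dinh and Le Thi [13]. That bound is no better than exhaustive search, while the regression experiments in [6] take a few dozen iterations at most. We ask how much of this gap a better worst-case analysis could close.

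Later quantitative results concern asymptotic convergence or approximate stationarity. Liu, Pong and Takeda [10] analyze a proximal variant, and Yun et al. [17] give a sublinear rate for a block coordinate method. Tight rates for the DCA over general function classes appear in [1, 7]. None of these counts the iterations until exact termination on (1). Shen and Li [15] prove an $O(K\kappa\log\kappa)$ support recovery bound for hard thresholding methods, under conditions on the signal.

Exponential examples in the tradition of Klee and Minty [9] are known for related methods. They include the $k$-means iteration [16], the lasso path [11], and the active-set method for convex maximization [3]. The last is closest to our first construction, since it also hides a long path in a small extended formulation. These examples do not concern (1), where the concave term is prescribed. To our knowledge, neither a superpolynomial lower bound nor a bound depending only on $K$ and $\kappa$ has been published for the DCA on (1).

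We prove three results.

- **Almost complete enumeration.** For $2\le K=o((n/\log n)^{1/4})$, the DCA can select $(1-o(1))\binom nK$ distinct supports. For $K\ge2$ and $n\ge256K$, the counting bound is tight up to a factor $2^{O(K)}$ (Theorem 1 and Corollary 1).
- **A dimension-free upper bound.** For $S=\mathbb R^n$ and smooth, strongly convex $f$, Algorithm 1 below stops within $8K\kappa+2$ iterations, whatever $\rho$ and the initial point are (Theorem 2).
- **A matching lower bound.** For $\kappa_0\le\kappa\le2^{K/6}$, with $\kappa_0$ an absolute constant, quadratic losses in $O(K)$ variables can require $\Omega(K\kappa)$ iterations (Theorem 3).

The first construction uses reflected Gray codes [14] and the flow formulation of dynamic programs [12]. The second draws on counters built for local search [5], in particular on ascents whose length is comparable to the range of the objective [8].

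Section 2 fixes the algorithm. Sections 3 and 4 treat the dependence on the dimension and on the condition number. The longer verifications are in Appendix A.

**Notation.** We write $[m]=\{1,\dots,m\}$. The vector $\mathbf 1_J$ is the indicator of $J$, $\mathbf 1$ is the all-ones vector, and $e_i$ is a unit vector. Positive and negative parts are $x^\pm=\max\{\pm x,0\}$, taken entrywise. A $K$-set $J$ is the *top set* of $w$ if the *gap* $\min_{i\in J}|w_i|-\max_{i\notin J}|w_i|$ is positive.

## 2 The Polyhedral DC Algorithm

Let $f$ be convex and $S$ closed and convex. Put $c_s(w):=\|w\|_1-s^\top w$.

**Algorithm 1** (polyhedral DCA [6]). Given $w^0$, repeat for $t=1,2,\dots$:

1. Choose $K$ indices with the largest $|w^{t-1}_i|$, breaking ties arbitrarily. Set $s^t_i=\operatorname{sign}(w_i^{t-1})$ on these indices and $s_i^t=0$ elsewhere. Here $\operatorname{sign}(0)=0$.
2. Let $w^t$ minimize $f+\rho c_{s^t}$ over $S$. Call this subproblem $t$, and denote its value by $f^t$.

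The *number of iterations* $T$ is the first $t\ge1$ for which $w^t$ also solves subproblem $t+1$. Thus $w^T$ is a critical point of (1).

We have $F\le f+\rho c_{s^t}$, with equality at $w^{t-1}$. Hence

$$
F(w^{t+1})\le f^{t+1}<F(w^t)\le f^t\qquad(1\le t<T). \tag{2}
$$

In particular $s^1,\dots,s^T$ are distinct, which gives the counting bound

$$
T\le\sum_{k\le K}2^k\binom nk\le(2en/K)^K. \tag{3}
$$

**Remark 1.** Algorithm 1 of [6] stops when $|f^{t-1}-f^t|$ falls below a tolerance. Multiplying $f$ and $\rho$ by a large constant preserves the iterates, so our lower bounds hold for any fixed absolute tolerance.

The lower bounds use the convention $\operatorname{sign}(0)=0$ only at $w^0=0$. A rule that instead starts with ones on a fixed $K$-set gives the same runs, less the first step, once the variables are renumbered.

## 3 Lower Bounds in Terms of the Dimension

**Theorem 1.** *Let $G\ge K\ge2$ and $\ell\ge1$ be integers, and let*

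$$
M=\binom GK2^{\ell K},\qquad n\ge G2^\ell+15\ell K(G-K+1).
$$

*There are a rational system $Aw=b$ in $n$ unknowns and a rational $\rho_0>0$, both of encoding length polynomial in $n$, with the following property. Consider either of the settings*

*(a) $S=\{w:Aw=b\}$, $f=0$ and $\rho>0$;*

*(b) $S=\mathbb R^n$, $f(w)=\frac12\|Aw-b\|_2^2$ and $0<\rho\le\rho_0$.*

*Then Algorithm 1 started at zero meets no ties after the start, selects more than $M$ distinct $K$-sets, and has $T\ge M+2$. It stops at a solution of $Aw=b$ with exactly $K$ nonzero entries.*

Setting (a) is the problem used for cardinality minimization in [6, Section 5.1], and (b) is subset selection. In both, the optimal value of (1) is zero. The final iterate is therefore globally optimal, and the penalty is exact: the penalized and cardinality-constrained problems have the same global minimizers.

**Corollary 1.** *The following hold for each of the two problem classes in Theorem 1, with $K\ge2$ and initial point zero.*

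1. *If $K=o((n/\log n)^{1/4})$, the largest number of $K$-sets that Algorithm 1 can select is $(1-o(1))\binom nK$.*
2. *If $n\ge256K$, the largest possible $T$ lies between $(n/(4K))^K$ and $(2en/K)^K$.*

*Proof.* For the first part, take $\sqrt{n\log n}\le2^\ell<2\sqrt{n\log n}$ and $G=\lfloor n/(2^\ell+15\ell K)\rfloor$. For large $n$ we have $G\ge K$ and

$$
\frac M{\binom nK}\ge\Big(\frac{(G-K+1)2^\ell}{n}\Big)^K\ge\Big(1-\frac{15\ell K}{2^\ell}-\frac{K2^\ell}n\Big)^K=1-O\Big(K^2\sqrt{\tfrac{\log n}n}\Big).
$$

For the second, take $G=K$ and $n/(4K)<2^\ell\le n/(2K)$. Then $\ell\ge7$, so $15\ell\le2^\ell$ and Theorem 1 applies. The upper bound is (3). □

To prove Theorem 1, we list $M$ supports so that consecutive ones differ by one exchange. We then encode the list using few auxiliary variables.

### 3.1 A Gray Code Represented by Paths

Let $\mathcal I=[G]\times\{0,1\}^\ell$, and call $g$ the *group* of $(g,a)$. A *transversal* is a $K$-subset of $\mathcal I$ whose elements lie in distinct groups. There are $M$ transversals. Two are *adjacent* if one arises from the other by exchanging a single element, where the two exchanged elements either lie in different groups or differ in exactly one bit.

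With $d_H$ the Hamming distance, define vectors in $\mathbb R^{\mathcal I}$ by

$$
\psi_{(g,a)}(g',a')=\begin{cases}1-d_H(a,a')&(g'=g),\\0&(g'\ne g),\end{cases}\qquad \psi(J)=\sum_{i\in J}\psi_i.
$$

For a transversal $J$, the entries of $\psi(J)$ lie in $[1-\ell,1]$. Moreover,

$$
\psi(J)\le\mathbf 1_J,\quad\text{with equality on }J\cup J'\text{ whenever }J'\text{ is adjacent to }J. \tag{4}
$$

Consider a directed acyclic multigraph with a root and a sink. A *path* will always run from the root to the sink. A function on paths is *additive* if it is the sum of fixed labels on the edges of the path.

**Lemma 1.** *The transversals can be ordered as $J_1,\dots,J_M$, with consecutive terms adjacent, so that the following holds. There is an acyclic multigraph with at most $6(\ell+1)K(G-K+1)$ edges, each lying on a path, whose paths are $P_1,\dots,P_{M-1}$ and for which*

$$
P_t\mapsto(\psi(J_t),\psi(J_{t+1}),t)
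$$

*is additive. The labels are rational, of length polynomial in $|\mathcal I|$.*

Lemma 1 is proved in Appendix A.1.

### 3.2 The Linear System

Add three edges from the root directly to the sink. They form new paths $P_0$, $P_M$ and $P_{M+1}=\{e^*\}$. Let $E$ be the resulting edge set.

Take a set $\mathcal I'$ of $K-1$ further indices, and put $N=|\mathcal I\cup\mathcal I'|\ge2K+1$. The variables are

$$
w=(v,\zeta,z)\in\mathbb R^{\mathcal I\cup\mathcal I'}\times\mathbb R\times\mathbb R^E.
$$

Their number is at most $G2^\ell+K+3+6(\ell+1)K(G-K+1)\le n$. Any remaining variables are fixed at zero by equations.

Define

$$
\varepsilon=\frac1{10M},\qquad B=K(\ell+3),\qquad C_0=2N+B|E|+1,
$$
$$
\tau=C_0+N\ell+1,\qquad C=N\tau+C_0,\qquad H=C-K\tau-2K-2.
$$

Since $N\ge2K+1$, we have $2H-C\ge\tau+C_0-4K-4\ge1$.

Fix $i_0\in J_M$, extend $\psi$ by zero on $\mathcal I'$, and set

$$
\begin{aligned}
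u^0&=\mathbf 1_{J_1}-\mathbf 1,\\
u^t&=(\tfrac12-\varepsilon)\psi(J_t)+(\tfrac12+\varepsilon)\psi(J_{t+1})\qquad(1\le t<M),\\
u^M&=\mathbf 1_{J_M}+\varepsilon e_{i_0}+2\cdot\mathbf 1_{\mathcal I'}.
\end{aligned}
$$

All entries of these vectors lie in $[-\ell,2]$. Let $\theta_0=1$, and let $\theta_t=3\varepsilon t$ for $t\in[M]$. The intended iterates are

$$
\begin{aligned}
y^t&=\big(\tau\mathbf 1+u^t,\ \ C_0-\theta_t-\mathbf 1^\top u^t-B|P_t|,\ \ B\mathbf 1_{P_t}\big)\qquad(0\le t\le M),\\
y^{M+1}&=\big(\tfrac H{K-1}\mathbf 1_{\mathcal I'},\ \ 0,\ \ H\mathbf 1_{P_{M+1}}\big).
\end{aligned}
$$

The middle coordinate lies in $[0,\tau-1]$. All these vectors are therefore nonnegative, and

$$
\|y^t\|_1=C-\theta_t\quad(t\le M),\qquad\|y^{M+1}\|_1=2H. \tag{5}
$$

Put $J_0=\emptyset$, $J_{M+1}=\mathcal I'\cup\{i_0\}$ and $J_{M+2}=\mathcal I'\cup\{e^*\}$. Then

$$
y^t\text{ has top set }J_{t+1},\text{ with gap at least }\varepsilon\qquad(0\le t\le M+1). \tag{6}
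$$

Indeed, for $1\le t<M$, (4) shows that $u^t$ equals $1$ on $J_t\cap J_{t+1}$, equals $\frac12+\varepsilon$ at the entering index and $\frac12-\varepsilon$ at the leaving index, and is nonpositive elsewhere. The coordinates $\zeta$ and $z$ are at most $\tau-1$. The other three cases follow directly from the definitions.

Constants and $|P_t|$ are additive, and the three new edges can be labeled freely. By Lemma 1, the map $P_t\mapsto y^t$ is thus additive. Choose its labels $\lambda_e$ so that the $z$-part of $\lambda_e$ is $B\mathbf 1_{\{e\}}$, or $H\mathbf 1_{\{e\}}$ when $e=e^*$. Define

$$
\mathcal L=\Big\{\sum_{e\in E}\phi_e\lambda_e:\ \phi\in\mathbb R^E\text{ is a root-to-sink flow of value }1\Big\},
$$

where flows may have negative entries. The flow $\phi$ is a rescaling of $z$. Hence flow conservation and the equation $w=\sum_e\phi_e\lambda_e$ describe $\mathcal L$ as a rational system $Aw=b$ of polynomial length.

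Write $c_r$ for $c_s$ with $s=\mathbf 1_{J_r}$, and let $\eta=\varepsilon/(4H)$.

**Lemma 2.** *For $0\le r\le M+1$ and $w\in\mathcal L$,*

$$
c_r(w)\ge c_r(y^r)+\eta\|w-y^r\|_1.
$$

Lemma 2 is proved in Appendix A.2.

### 3.3 The Run of the Algorithm

*Proof of Theorem 1.* In setting (a), Lemma 2 and (6) give $w^{r+1}=y^r$ for $0\le r\le M+1$, by induction.

For setting (b), choose a rational $\gamma>0$ such that every $w$ lies within $\ell_1$-distance $\gamma\|Aw-b\|_2$ of $\mathcal L$. The pseudoinverse of $A$ supplies one of polynomial length. Write $\delta=\|Aw-b\|_2$. The function $c_r$ is 2-Lipschitz in the $\ell_1$-norm and $\eta\le1$, so Lemma 2 gives

$$
\begin{aligned}
f(w)+\rho c_r(w)-\rho c_r(y^r)&\ge\tfrac12\delta^2-3\rho\gamma\delta+\rho\eta\|w-y^r\|_1\\
&\ge\rho\eta\|w-y^r\|_1-\tfrac92\rho^2\gamma^2.
\end{aligned} \tag{7}
$$

In particular the subproblem has a minimizer. Take $\rho_0=\varepsilon\eta/(10\gamma^2)$. Since $f(y^r)=0$, every minimizer lies at distance less than $\varepsilon/2$ from $y^r$. By (6), it has top set $J_{r+1}$ and is positive there.

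In both settings, then, every solution of subproblem $t$ has top set $J_t$, for $1\le t\le M+2$. These sets are distinct, so $T\ge M+2$.

The only point of $\mathcal L$ supported in $J_{M+2}$ is $y^{M+1}$, because its flow can use only $e^*$. This point is therefore the unique solution of subproblem $M+3$, with value zero, and the algorithm stops there. □

**Remark 2.** The experiments in [6] also start from the ordinary least-squares solution. This does not help in the worst case. In setting (b), append the rows $\alpha w=\alpha y^0$ to $Aw=b$. The new matrix has full column rank, and its least-squares solution is $y^0$. The added loss is nonnegative and is $O(\alpha^2)$ at each $y^r$. By (7), for small $\alpha>0$ the run from $y^0$ still selects $J_1,\dots,J_M$.

## 4 Tight Bounds in Terms of the Condition Number

### 4.1 An Upper Bound

**Theorem 2.** *Let $S=\mathbb R^n$. Suppose that $f$ is differentiable and $\mu$-strongly convex, and that*

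$$
f(w+\alpha e_i)\le f(w)+\alpha\nabla_if(w)+\tfrac L2\alpha^2\qquad\text{for all }w,\alpha,i.
$$

*Then Algorithm 1 satisfies $T\le8KL/\mu+2$ for every $\rho>0$ and every $w^0$. If $w^0=0$, then $T\le2KL/\mu+2$.*

The ratio $L/\mu$ can be taken no larger than the usual condition number. For a quadratic with Hessian $Q$, it is $\max_iQ_{ii}/\lambda_{\min}(Q)$.

*Proof.* We first bound the decrease available after one iteration. The vector $\rho s^1$ is a subgradient of $f+\rho\|\cdot\|_1$ at $w^1$. For every $d$, strong convexity and the triangle inequality give

$$
F(w^1+d)-F(w^1)\ge\tfrac\mu2\|d\|_2^2+\rho(s^1)^\top d-\rho\|d\|_{(K)}\ge-\frac{2K\rho^2}\mu. \tag{8}
$$

Here we used that $|(s^1)^\top d|$ and $\|d\|_{(K)}$ are at most $\sqrt K\|d\|_2$. If $s^1=0$, the bound improves to $-K\rho^2/(2\mu)$.

Call $t\in[T-1]$ *entering* if $s_i^{t+1}\notin\{0,s_i^t\}$ for some $i$. In that case $\sigma:=s_i^{t+1}=\operatorname{sign}(w_i^t)\neq0$, and optimality of $w^t$ gives

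$$
\sigma\nabla_if(w^t)=-\rho(1-\sigma s_i^t)\le-\rho.
$$

Adding $\sigma(\rho/L)e_i$ to $w^t$ leaves $c_{s^{t+1}}$ unchanged and lowers $f$ by at least $\rho^2/(2L)$. Hence $F(w^{t+1})\le F(w^t)-\rho^2/(2L)$. By (2) and (8), at most $4KL/\mu$ values of $t$ are entering, and at most $KL/\mu$ if $w^0=0$.

Now suppose that $t<T$ is not entering. Since $s^{t+1}\ne s^t$, the vector $s^{t+1}$ arises from $s^t$ by zeroing at least one nonzero entry. It has fewer than $K$ nonzero entries, so it equals $\operatorname{sign}(w^t)$ in every coordinate. It follows that $F(w^t)=f(w^t)$, and that $\nabla f(w^t)$ vanishes on the support of $w^t$. Thus $w^t$ minimizes $f$ among vectors supported there.

If $t+1<T$ were not entering either, we would have

$$
\operatorname{supp}w^{t+1}=\operatorname{supp}s^{t+2}\subset\operatorname{supp}s^{t+1}=\operatorname{supp}w^t.
$$

This would give $F(w^{t+1})\ge F(w^t)$, contrary to (2). So at least $\lfloor(T-1)/2\rfloor$ values of $t$ are entering, and both bounds follow. □

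**Remark 3.** Theorem 2 fails under linear constraints. Take $S=\mathcal L$ and $f(w)=\frac12\|w\|_2^2$, so that $L=\mu$. For $\rho>2H/\eta$, Lemma 2 and (5) show that the iterates from zero are again $y^0,\dots,y^{M+1}$.

**Remark 4.** For unconstrained least squares, every local minimizer is $K$-sparse once $\rho>\|b\|_2\max_i\|Ae_i\|_2$ [2, Theorem 2.1]. In that range $T=1$. Indeed, $f(w^1)\le f(0)$ gives $\|\nabla f(w^1)\|_\infty<\rho$, and then $w^1$ satisfies the optimality conditions of subproblem 2. Every nontrivial run therefore takes place below this threshold.

### 4.2 A Matching Lower Bound

**Theorem 3.** *There are absolute constants $c,\kappa_0>0$ with the following property. For every integer $K$ and every $\kappa$ with $\kappa_0\le\kappa\le2^{K/6}$, there is a quadratic $f$ in $n=O(K)$ variables whose Hessian $Q$ is positive definite and satisfies*

$$
\lambda_{\max}(Q)/\lambda_{\min}(Q)\le\kappa,\qquad1\le Q_{ii}\le4.
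$$

*With $S=\mathbb R^n$, $\rho=1$ and $w^0=0$, Algorithm 1 meets no ties after the start and has $T\ge cK\kappa$.*

Up to an additive constant, $f$ is a least-squares loss with column norms in $[1,2]$. By Theorem 2, the worst case in this range is $\Theta(K\kappa)$. When $n=O(K)$, (3) shows that some restriction $\kappa\le2^{O(K)}$ is necessary. Our constants $\kappa_0$ and $1/c$ are very large, and we do not claim that the penalty is exact in these instances.

The proof makes the DCA simulate a token game.

**The game.** Fix integers $m,h\ge1$. For $j\in[h]$, level $j$ consists of the nodes $(j,i)$ with $1\le i\le\lceil m2^{j-h}\rceil$. There are at most $2m+h$ nodes. The *parent* of $(j,i)$ is $(j-1,\lceil i/2\rceil)$ if $j>1$. Its *left neighbor* is $(j,i-1)$ if $i>1$.

Each node holds a pile of tokens. Initially the piles have size three on level $h$ and are empty elsewhere. A node is *ready* if its pile is nonempty and the piles of its parent and left neighbor, when these exist, are empty. In each round, all ready nodes *fire*: a firing node loses one token, and its parent, if any, gains two.

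**Lemma 3.** *In each round, at most one among a node and its children fires, and all piles have size at most three. The game ends after finitely many rounds, and it lasts at least $m2^{h-1}$ rounds.*

*Proof.* A node can fire only when its pile is nonempty, and its children only when that pile is empty. The same argument separates the two children. A pile therefore grows only from zero to two.

Tokens move only to lower levels, so the game is finite. While tokens remain, the leftmost nonempty node on the lowest nonempty level is ready. Thus each of the $m$ nodes on level $h$ fires three times, starting only after its left neighbor has finished.

If a node fires $q$ times in an interval of rounds, its parent fires at least $2(q-1)$ times in that interval. Starting from $q=3$, the ancestor on level 1 fires at least $2^{h-1}+2$ times. This happens in $m$ disjoint intervals. □

**Encoding by signs.** Record the number of firings of each node modulo four in two bits, using the cyclic order

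$$
(-1,-1),\quad(1,-1),\quad(1,1),\quad(-1,1).
$$

Each firing flips one bit. Let $x^1,\dots,x^R\in\{\pm1\}^k$ be the successive states, where $k\le4m+2h$ and $R\ge m2^{h-1}$. Put $x^0=0$ and $x^{R+1}=x^R$.

The *core* of a node $v$ consists of its own bits and those of its children. It determines the pile size $\pi_v$ modulo four, and hence determines $\pi_v\in\{0,1,2,3\}$.

The *window* $I_v$ is the union of the cores of $v$, its parent, its left neighbor, its children, and the left neighbor of its first child. The bits in $I_v$ determine which core bit of $v$, if any, flips next.

A window has at most 36 bits. Each bit lies in at most two cores, and each core is used in at most six windows. So each bit lies in at most 12 windows. A bit on level $j$ lies only in windows of nodes on levels at most $j+1$.

Let $a_v^t$ be the restriction of $x^t$ to $I_v$, and let $\mathcal A_v=\{a_v^0,\dots,a_v^R\}$. Then $|\mathcal A_v|\le\nu:=2^{36}+1$. Define

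$$
\delta_j=1+4^j2^{-h},\qquad Z_j=36000\cdot2^j.
$$

For a node $v$ on level $j$, we also write $\delta_v$ and $Z_v$ for these numbers.

**Lemma 4.** *There are affine functions $\varphi_{v,a}$ on $\mathbb R^k$, for $a\in\mathcal A_v$, which depend only on the coordinates in $I_v$ and satisfy the following for $0\le t\le R$.*

1. *$|\varphi_{v,a}|\le Z_v$ on $[-1,1]^k$.*
2. *$\varphi_{v,a_v^t}(x^t)\ge\varphi_{v,a}(x^t)+\delta_v$ for every $a\ne a_v^t$.*
3. *The vector $g^t=\sum_v\nabla\varphi_{v,a_v^t}$ satisfies $x_i^{t+1}g_i^t\ge26$ for all $i$.*

Lemma 4 is proved in Appendix A.3. It says that the signs of the gradient of the convex function $\sum_v\max_a\varphi_{v,a}$ carry out one round of the game. The margins $\delta_v$ allow us to smooth each maximum with a ridge parameter of order $2^{-h}$, which keeps the condition number linear in $2^h$.

### 4.3 The Quadratic Loss

*Proof of Theorem 3.* Write $\varphi_{v,a}(x)/Z_v=u_{v,a}^\top x+\beta_{v,a}$, and let $U$ be the matrix with columns $u_{v,a}$. By Lemma 4(1), its columns have $\ell_1$-norm at most one. Its rows have $\ell_1$-norm at most $12\nu$, so $\|U\|_2^2\le12\nu$.

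Set $\tau=25Z_h$ and $\xi=2^{-h}/(2\cdot36000^2)$. Then $2\xi Z_v^2\le\delta_v$. For $w=(p,p',z)$, with $p,p'\in\mathbb R^k$ and $z=(z_{v,a})$, define

$$
\begin{aligned}
f(w)={}&\tfrac12\|p-\tau\mathbf 1-Uz\|_2^2+\tfrac12\|p'-\tau\mathbf 1+Uz\|_2^2\\
&+\tfrac12\sum_v\Big(\sum_az_{v,a}-(1+\xi)Z_v\Big)^2+\tfrac\xi2\|z\|_2^2-\beta^\top z-\mathbf 1^\top w.
\end{aligned}
$$

For now, take the cardinality parameter to be $k$.

*Solving a subproblem.* Fix $0\le t\le R$, and let $x=x^t$ and $s=(x^+,x^-,0)$. We claim that $f+c_s$ is minimized at

$$
z_{v,a}=\begin{cases}Z_v+\dfrac{\varphi_{v,a}(x)}{(1+\xi)Z_v}&(a=a_v^t),\\[2mm]0&(a\ne a_v^t),\end{cases}
\qquad
\begin{aligned}p&=\tau\mathbf 1+Uz+x^+,\\p'&=\tau\mathbf 1-Uz+x^-.\end{aligned} \tag{9}
$$

Here $|z_{v,a_v^t}-Z_v|\le1$. Thus $0\le z_{v,a}\le2Z_v$ and $\|Uz\|_\infty\le24Z_h$, so $p$ and $p'$ are positive.

Write $f+c_s=\tilde f+2\|w^-\|_1$, where $\tilde f(w)=f(w)+(\mathbf 1-s)^\top w$. A nonnegative point is optimal if $\nabla\tilde f$ vanishes at its positive coordinates and lies in $[0,2]$ at its zero coordinates. At (9), the derivatives in $p$ and $p'$ vanish, and

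$$
\frac{\partial\tilde f}{\partial z_{v,a}}=\frac{\varphi_{v,a_v^t}(x)-\varphi_{v,a}(x)}{Z_v}-\xi\,(z_{v,a_v^t}-z_{v,a}).
$$

This is zero for $a=a_v^t$. For other $a$, Lemma 4 places it between $\delta_v/Z_v-2\xi Z_v\ge0$ and $2$. This proves the claim. The minimizer is unique by (10) below.

*The next subgradient.* Each bit lies in at most 12 windows, so $\|Uz-g^t\|_\infty\le12$. By Lemma 4(3),

$$
x_i^{t+1}(p_i-p_i')=x_i^{t+1}\big(2(Uz)_i+x_i\big)\ge2(26-12)-1>0.
$$

The mean $(p_i+p_i')/2=\tau+|x_i|/2$ is the same for all $i$, and all entries of $z$ are less than $\tau$. The top set therefore consists of the larger member of each pair $(p_i,p_i')$. So the next subgradient is $((x^{t+1})^+,(x^{t+1})^-,0)$.

The initial point $w^0=0$ gives $s^1=0$, which corresponds to $x^0$. By induction, the top set of $w^t$ encodes $x^t$ for $1\le t\le R$. Consecutive states differ, so $T\ge R\ge m2^{h-1}$.

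*Conditioning.* The Hessian satisfies

$$
w^\top Qw=\|p-Uz\|_2^2+\|p'+Uz\|_2^2+\sum_v\Big(\sum_az_{v,a}\Big)^2+\xi\|z\|_2^2.
$$

Its diagonal entries lie in $[1,4]$. From $\|U\|_2^2\le12\nu$ we get

$$
\begin{aligned}
w^\top Qw&\le2\|p\|_2^2+2\|p'\|_2^2+(49\nu+1)\|z\|_2^2,\\
\|w\|_2^2&\le2\|p-Uz\|_2^2+2\|p'+Uz\|_2^2+(48\nu+1)\|z\|_2^2.
\end{aligned}
$$

Consequently,

$$
\frac\xi{50\nu}\|w\|_2^2\le w^\top Qw\le50\nu\|w\|_2^2. \tag{10}
$$

The condition number is at most $C_12^h$, where $C_1=2(50\cdot36000\,\nu)^2$.

*Choice of parameters.* Let $\kappa_0=2C_1$, $h=\lfloor\log_2(\kappa/C_1)\rfloor$ and $m=\lfloor K/6\rfloor$. Then $1\le h\le K/6$, so $m\ge K/12$ and $k\le K$.

Add $K-k$ variables, each with the separate loss $\frac12(w_i-2\tau-1)^2$, and use the cardinality parameter $K$. From the first iteration on, these variables are at least $2\tau$. They occupy the $K-k$ additional places in the top set, and they change neither the rest of the run nor (10).

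Finally, $n\le(2+\nu)K$ and $T\ge m2^{h-1}\ge K\kappa/(48C_1)$. □

## 5 Conclusion

The counting argument behind the finite termination result of [6] is essentially sharp for general data. For $2\le K=o((n/\log n)^{1/4})$, the polyhedral DCA can try almost every support, even when the penalty is exact and the run ends at a global minimizer. For unconstrained smooth, strongly convex losses, Algorithm 1 instead stops in $O(K\kappa)$ iterations, and this order is optimal for $\kappa_0\le\kappa\le2^{K/6}$.

These results concern fixed $K$ and $\rho$, with exactly solved subproblems. They do not cover the soft-thresholding variant or the continuation in $K$ used in [6]. The exact dependence on $\kappa$ for fixed $K$ and unrestricted $n$ also remains open.

## A Proofs of Lemmas

### A.1 Proof of Lemma 1

Identify $(g,a)$ with the set of *literals* $\{(g,p,a_p):p\in[\ell]\}$. For a literal, define

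$$
\psi_{(g,p,c)}(g',a')=1_{\{g'=g\}}\big(1/\ell-1_{\{a'_p\ne c\}}\big).
$$

Summing over literals extends $\psi$ to arbitrary sets of literals, in agreement with its earlier definition.

For a list $X$ of such sets, let $\overline X$ be its reversal. Let $X+\alpha$ be the list obtained by adjoining $\alpha$ to every term, and write $\circ$ for concatenation.

*The ordering.* Put $\Gamma(g,0)=(\emptyset)$. For $1\le k\le K$ and $k\le g\le G-K+k$, define

$$
\begin{aligned}
\Delta_0&=\Gamma(g-1,k-1),\\
\Delta_p&=\big(\overline{\Delta_{p-1}}+(g,p,0)\big)\circ\big(\Delta_{p-1}+(g,p,1)\big)\qquad(p\in[\ell]),\\
\Gamma(g,k)&=\Gamma(g-1,k)\circ\Delta_\ell.
\end{aligned}
$$

The first part of $\Gamma(g,k)$ is omitted when $g=k$.

By induction, $\Gamma(g,k)$ lists exactly once each $k$-set whose elements lie in distinct groups of $[g]$. Its last term is $\{(g',1\cdots1):g-k<g'\le g\}$.

At the junction in $\Delta_p$, only bit $p$ in group $g$ changes. At the junction in $\Gamma(g,k)$, the element $(g-k,1\cdots1)$ is replaced by $(g,1\cdots10)$. Every consecutive pair in $\Gamma(G,K)$ comes from one such junction, possibly reversed and with common literals adjoined. Hence $(J_1,\dots,J_M):=\Gamma(G,K)$ has adjacent consecutive terms.

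*The graph.* The recursion uses at most $(\ell+1)K(G-K+1)$ concatenations. Create a sink, one node for each concatenated list, and one node for its reversal. Every node other than the sink has the form

$$
X=(Y+\alpha)\circ(Z+\beta),
$$

where $\alpha$ and $\beta$ may be empty, and each of $Y,Z$ is a node or has length one. Writing $X_t$ for the $t$-th term, give $X$ the following edges:

- an edge to $Y$ labeled $(\psi(\alpha),\psi(\alpha),0)$, if $|Y|\ge2$;
- an edge to $Z$ labeled $(\psi(\beta),\psi(\beta),|Y|)$, if $|Z|\ge2$;
- an edge to the sink labeled $(\psi(X_{|Y|}),\psi(X_{|Y|+1}),|Y|)$.

A consecutive pair of $X$ lies in its first part, in its second part, or at the junction. By induction on length, the directed routes from $X$ to the sink correspond bijectively to $t\in[|X|-1]$, with label sum $(\psi(X_t),\psi(X_{t+1}),t)$.

Take $\Gamma(G,K)$ as the root and delete the unreachable nodes. There are at most six edges per concatenation. All labels are multiples of $1/\ell$ of magnitude at most $M$, which proves the size claim. □

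### A.2 Proof of Lemma 2

Fix $r$. Put $d_t=c_r(y^t)-c_r(y^r)$. Let $B_t=B$ for $t\le M$, and let $B_{M+1}=H$. We first show that

$$
\varepsilon\le d_t\le B_t\qquad(t\ne r). \tag{11}
$$

For $t\le M$, (5) gives

$$
c_r(y^t)=C-|J_r|\tau-\sigma(t),\qquad\sigma(t):=\mathbf 1_{J_r}^\top u^t+\theta_t\in[-K\ell,\,2K+1].
$$

*Case $r,t\le M$.* Here $d_t=\sigma(r)-\sigma(t)\le B$. If $r=0$, then $\sigma(0)=1$, while $\sigma(t)\le0.3$ for $t\ge1$.

If $r\ge1$, then (4) and the definition of $u^M$ give

$$
\sigma(r)\ge K-\tfrac12-\varepsilon+3\varepsilon r.
$$

For $r\ge2$, (4) also gives

$$
\sigma(r-1)=K-\tfrac12-2\varepsilon+3\varepsilon r.
$$

Next, $\sigma(0)\le1\le K-1$. For every remaining $t\ne r$, the transversals used to define $u^t$ differ from $J_r$, so (4) gives $\sigma(t)\le K-1+\varepsilon+0.3$. In all cases $d_t\ge\varepsilon$.

*Case $r\le M$, $t=M+1$.* We have $c_r(y^{M+1})=2H$. Since $0\le\sigma(r)\le2K+1$, we also have $H+1\le c_r(y^r)\le C$. Thus $1\le d_t\le H$.

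*Case $r=M+1$.* We have $c_r(y^r)=H$, so $d_t=2K+2-\sigma(t)\in[1,B]$.

This proves (11).

Now let $w\in\mathcal L$ have flow $\phi$. For each edge $e$ with $\phi_e<0$, add $|\phi_e|$ units of flow along a path through $e$. The result is a nonnegative flow on an acyclic graph, and hence a nonnegative combination of paths. Subtracting what was added gives

$$
\phi=\sum_t\alpha_t\mathbf 1_{P_t},\qquad\sum_t\alpha_t=1,\qquad\sum_{t\le M}\alpha_t^-\le\sum_{e\ne e^*}\phi_e^-,\qquad\alpha_{M+1}=\phi_{e^*}.
$$

It follows that $w=\sum_t\alpha_ty^t$ and $\|w^-\|_1\ge\|z^-\|_1\ge\sum_tB_t\alpha_t^-$.

We have $c_r(w)=(\mathbf 1-\mathbf 1_{J_r})^\top w+2\|w^-\|_1$, and every $y^t$ is nonnegative. By (11),

$$
c_r(w)-c_r(y^r)\ge\sum_{t\ne r}(\alpha_td_t+2B_t\alpha_t^-)\ge\varepsilon\sum_{t\ne r}|\alpha_t|.
$$

Finally, (5) gives $\|y^t-y^r\|_1\le4H$, so $\|w-y^r\|_1\le4H\sum_{t\ne r}|\alpha_t|$. □

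### A.3 Proof of Lemma 4

Put $W_0=0$ and $W_j=2W_{j-1}+100\delta_j$. For $j\in[h]$,

$$
100\delta_j\le W_j=100\sum_{i=1}^j2^{j-i}\delta_i\le100\,(2^j+2\cdot4^j2^{-h})\le300\cdot2^j.
$$

Let $v$ be a node on level $j$. For a nonzero pattern $a\in\mathcal A_v$, define

$$
\varphi_{v,a}(x)=-W_j\pi_v(a)-\sum_{i\in I_v}\omega_i\,\frac{1-a_ix_i}2.
$$

The weights depend on $v$ and $a$ as follows:

- $\omega_i=\delta_j$ if $i$ is outside the core of $v$;
- $\omega_i=\delta_j+W_j\Delta$ if $i$ is the core bit that flips next, where $\Delta\in\{-1,2\}$ is the resulting change in $\pi_v$;
- $\omega_i=13W_j$ for every other core bit.

These weights are well defined by Lemma 3 and the choice of $I_v$. At least one equals $13W_j$. At most one is negative, and it is at least $-W_j$.

For the zero pattern, define

$$
\varphi_{v,0}(x)=-4W_j-W_j\sum_i\frac{1-x_i^1x_i}2,
$$

where the sum runs over the two bits of $v$.

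*Property 1.* On $[-1,1]^k$, each function has magnitude at most $(3+6\cdot13+36)W_j\le Z_j$.

*Property 2.* At $x^0=0$, we have $\varphi_{v,0}=-5W_j$. Every other function is at most $-\frac12(13W_j-W_j)=-6W_j$ there.

Let $t\ge1$. Then $\varphi_{v,a_v^t}(x^t)=-W_j\pi_v(x^t)\ge-3W_j$, whereas $\varphi_{v,0}(x^t)\le-4W_j$.

Consider a nonzero pattern $a\ne a_v^t$. If $x^t$ disagrees with $a$ at a bit of weight $13W_j$, then $\varphi_{v,a}(x^t)\le-12W_j$. Otherwise, the core of $x^t$ equals that of $a$ either before or after its next flip. In both cases,

$$
\varphi_{v,a}(x^t)=-W_j\pi_v(x^t)-\delta_j\,d_H(a,a_v^t).
$$

The margin is therefore always at least $\delta_j$.

*Property 3.* Let $i$ be a bit of a node on level $j$. For $t=0$, we have $x_i^1g_i^0=W_j/2\ge50$.

For $t\ge1$, the number $2x_i^tg_i^t$ is the sum of the weights of $i$ in the functions $\varphi_{v,a_v^t}$ with $i\in I_v$. If $i$ does not flip, all these weights are positive and one of them is $13W_j$.

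If $i$ flips, its own node has $\Delta=-1$ and the parent, if any, has $\Delta=2$. There are at most 12 weights, all from levels at most $j+1$. Since $\delta_{j+1}\le4\delta_j$, their sum is at most

$$
12\delta_{j+1}-W_j+2W_{j-1}\le48\delta_j-100\delta_j\le-52.
$$

In either case $x_i^{t+1}g_i^t\ge26$. □
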